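\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}
\theoremstyle{change}

\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{corollary}[definition]{Corollary:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hspace*{\fill}$\Box$\medskip}

\newcommand{\inner}{\operatorname{int}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\SC}{\mathcal{S}}
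\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fv}{\mathfrak{v}}

\begin{document}

\title{Control systems on the homogeneous spaces of Lie groups -- The number of control sets with nonempty interior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a control-affine system on a connected $n$-dimensional manifold whose vector fields are complete, generate a finite-dimensional Lie algebra, and satisfy the Lie algebra rank condition. By Jouan's theorem, such a system is equivalent to a linear control system on a homogeneous space. Let $G$ be the Lie group generated by its flows, and let $\kappa$ be the number of components of a minimal parabolic subgroup of the quotient of $G$ by its radical.

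We prove that, if $\kappa$ is finite, the system has at most $\kappa\,2^n$ control sets with nonempty interior. At most $\kappa$ of them are invariant, and at most $\kappa\binom nk$ contain a hyperbolic periodic point of index $k$ in their interior. These bounds are attained simultaneously for every $n$ and $\kappa$. If $\kappa$ is infinite, some homogeneous space of $G$ carries a system with infinitely many such control sets. The isotropy subgroup is arbitrary and the manifold need not be compact. For matrix groups the sharp bound is $4^n$. For linear control systems with the rank condition on homogeneous spaces of nilpotent groups it is one.
\end{abstract}

\section{Introduction}

Linear control systems (LCSs) were carried over from $\R^n$ to matrix groups by Markus \cite{Markus}, and to all connected Lie groups by Ayala and Tirao \cite{AT}. Much of their interest comes from the equivalence theorem of Jouan \cite{Jouan}. It says that a transitive control-affine system whose vector fields are complete and generate a finite-dimensional Lie algebra is a linear system on a Lie group or on a homogeneous space. To draw general conclusions from this theorem, one has to understand control sets, the maximal regions of approximate controllability, on arbitrary homogeneous spaces.

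For LCSs this has mostly been done one space at a time. Ayala, Da Silva and Torreblanca treat the quotients of the two-dimensional solvable group \cite{ADT}. Da Silva, Duman and Kizil treat quotients of the Heisenberg group \cite{AEO, DDK}. In \cite{DDK} they compute the control sets of the singular one-input systems on a plane quotient. Their list has a striking feature. A system may have a continuum of control sets, yet none of the systems has two control sets with nonempty interior. This suggests that the group alone restricts the number of control sets with nonempty interior, whatever the isotropy subgroup, the vector fields and the control range may be.

Two families of results point the same way. The first concerns LCSs on the group itself. There, uniqueness theorems were proved in \cite{ADZ, DS25} and most recently, for a class containing all solvable groups, in \cite{DS26}, while uniqueness can fail on semisimple groups \cite{ADJZ}. The second concerns compact spaces. Under the rank condition, a bilinear system induces at most $n+1$ control sets with nonempty interior on $\mathbb{P}^n$ \cite[Theorem 7.1.1]{CK}. On flag manifolds these sets are parametrized through the Weyl group and exactly one is invariant, by San Martin \cite{SM} and San Martin and Tonelli \cite{SMT}. Coverings of flag manifolds and maximal compact subgroups are studied in \cite{RSM, PS}. We know of no earlier finiteness theorem for general homogeneous spaces, even when the group is semisimple.

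In this paper we prove such a theorem. For a connected Lie group $G$ with radical $R$, let $\kappa=\kappa(G)$ be the number of components of a minimal parabolic subgroup of $G/R$. It equals $1$ if $G$ is solvable, and it is finite if $G/R$ has finite center. Consider a system on an $n$-dimensional space $G/H$, with $H$ any closed subgroup, whose vector fields are induced by generators of the Lie algebra of $G$. If $\kappa<\infty$, we show in Theorem \ref{main} that it has
\begin{itemize}
\item at most $\kappa\,2^n$ control sets with nonempty interior;
\item at most $\kappa\binom nk$ control sets with a hyperbolic periodic point of index $k$ in their interior;
\item at most $\kappa$ invariant control sets.
\end{itemize}
The three bounds are sharp, and the hypothesis $\kappa<\infty$ is necessary for finiteness on all homogeneous spaces of $G$ (Theorem \ref{sharp}). If $G$ is semisimple with Weyl group $W$, the exact maximum over all $H$ and all systems is $\kappa|W|$. For matrix groups we obtain the sharp bound $4^n$, which depends only on the dimension (Corollary \ref{matrix}). The uniqueness seen in \cite{DDK} holds, under the rank condition, on every homogeneous space of every connected nilpotent group (Corollary \ref{nilpotent}). These results count control sets. They do not decide whether one with nonempty interior exists.

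The main difficulty is that $H$ may be discrete or otherwise non-algebraic, and may contain no regular element. On a flag manifold every regular element has fixed points, so one can perturb a return map freely. On $G/H$ a perturbation may destroy the periodic point. We therefore keep the return map as it is. We label it by its hyperbolic part in the Zariski closure of $\Ad(H)$, and show that labels in one closed Weyl chamber account for at most $\kappa$ control sets.

Three ingredients are borrowed. Lemma \ref{solv} is a semigroup version of an argument of Da Silva \cite{DS16, DS26}. The perturbation of a nilpotent element to an elliptic one in Lemma \ref{parabolic} comes from the theory of semigroups in semisimple groups \cite{SM, SMT}. To pass through the radical we use the exterior algebra proof of the skew Bollob\'as inequality, due to Lov\'asz \cite{Lovasz} and Frankl \cite{Frankl}.

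Section \ref{preli} translates the problem into one about open semigroups and collects the Lie theory we need. Section \ref{count} proves the bounds, case by case according to the structure of $G$, and ends with the examples that attain them.

\section{Preliminaries}\label{preli}

We write $e$ for the identity of a Lie group $B$, $B^\circ$ for its identity component and $\pi_0(B)=B/B^\circ$. Lie algebras are denoted by the corresponding gothic letters.

\subsection{Control-affine systems}

Let $M$ be a connected manifold of dimension $n$, and let $\Omega\subset\R^m$ be compact and convex with $0\in\inner\Omega$. We consider
$$\Sigma_M:\qquad \dot x=f_0(x)+\sum_{j=1}^m\omega_jf_j(x),$$
with piecewise constant controls $\omega$ taking values in $\Omega$. The solutions are denoted by $\varphi(\tau,x,\omega)$, and $\OC^+(x)$ is the set of points reached from $x$ in time $\tau\geq0$. The \emph{Lie algebra rank condition} (LARC) requires that the Lie algebra generated by $f_0,\dots,f_m$ span every tangent space.

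\begin{definition}
A control set is a nonempty set $\CC\subset M$ that is maximal among those satisfying:
\begin{enumerate}
\item each point of $\CC$ starts a solution that remains in $\CC$ for all positive times;
\item $\CC\subset\cl\OC^+(x)$ for every $x\in\CC$.
\end{enumerate}
It is invariant if $\OC^+(x)\subset\CC$ for every $x\in\CC$.
\end{definition}

Every nonempty set with properties 1 and 2 lies in a unique control set \cite[Chapter 3]{CK}.

The \emph{index} of a linear automorphism is the number of its eigenvalues of modulus less than one, counted with multiplicity. We call $x$ a \emph{hyperbolic periodic point of index $k$} if $\varphi(\tau,x,\omega)=x$ for some $\tau>0$ and some $\omega$, and the differential of $\varphi(\tau,\cdot,\omega)$ at $x$ has index $k$ and no eigenvalue of modulus one.

\begin{definition}
Let $G$ be a connected Lie group acting transitively on $M$. We say that $\Sigma_M$ is a $G$-system if
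$$f_j(x)=\frac{d}{dt}\Big|_{t=0}\exp(tX_j)x,\qquad j=0,\dots,m,$$
where $X_0,\dots,X_m$ generate the Lie algebra $\fg$.
\end{definition}

Suppose that the $f_j$ are complete, generate a finite-dimensional Lie algebra and satisfy the LARC. By Palais' theorem \cite{Palais} (see also \cite{Jouan}), their flows generate a connected Lie group $G$, and $\Sigma_M$ is a $G$-system.

\subsection{Open semigroups}

Let $M=G/H$ and let $S\subset G$ be a nonempty open subsemigroup. We write $x\to y$ if $y\in Sx$. This relation is transitive. If $x\to x$, the \emph{class} of $x$ is the open set
$$Sx\cap S^{-1}x=\{y\in M~:~x\to y\mbox{ and }y\to x\}.$$
Distinct classes are disjoint, and $\to$ induces a partial order on them. A class $D$ is \emph{invariant} if $SD\subset D$, that is, if $D=Sx$ for $x\in D$. A class \emph{has index $k$} if it contains a point $x$ fixed by some $g\in S$ such that $(dg)_x$ has index $k$. Every class has at least one index, and it may have several.

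For a $G$-system, let $\SC$ be the semigroup generated by the elements $\exp t(X_0+\sum_j\omega_jX_j)$ with $t\geq0$ and $\omega\in\Omega$. Then $\OC^+(x)=\SC x$. Since the $X_j$ generate $\fg$, the interior $S=\inner\SC$ is dense in $\SC$ \cite{JS}. Clearly $\SC S\cup S\SC\subset S$.

\begin{proposition}\label{classes}
For a $G$-system, $\CC\mapsto\inner\CC$ is a bijection from the control sets with nonempty interior onto the classes of $S$. The invariant control sets correspond to the invariant classes. If $\inner\CC$ contains a hyperbolic periodic point of index $k$, then it has index $k$.
\end{proposition}

\begin{proof}
Let $x,y\in\inner\CC$. As $e\in\cl S$, the open set $S^{-1}y\cap\inner\CC$ is nonempty, so it meets $\SC x$. Hence $x\to y$, and $\inner\CC$ lies in a class.

Conversely, a class $D$ has property 2. If $x\in D$ is fixed by $g\in S$, the corresponding closed trajectory stays in $D$, because $\SC g\cup g\SC\subset S$. Repeating it gives property 1. So the open set $D$ lies in a control set, and by the first paragraph it is the interior of that control set.

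An invariant control set $\CC$ contains the open sets $Sx$, $x\in\CC$, so its interior is an invariant class. If $D$ is an invariant class, then $\cl D$ is $\SC$-invariant. For $y\in\cl D$ the open set $Sy\subset\cl D$ meets $D$, and hence contains it. Thus $\cl D$ is the control set containing $D$.

Finally, a hyperbolic fixed point of $g\in\SC$ persists, with its index, under small perturbations of $g$, and $S$ is dense in $\SC$.
\end{proof}

\subsection{LCSs on homogeneous spaces}\label{lcs}

Let $G_0$ be a connected Lie group. A \emph{linear} vector field on $G_0$ is one whose flow $\psi_t$ consists of automorphisms. Then $(d\psi_t)_e=\rme^{t\DC}$ for a derivation $\DC$. If $L$ is a closed $\psi_t$-invariant subgroup, an LCS on $G_0/L$ is the projection of a system whose drift is this linear field and whose control vector fields $B_1,\dots,B_m$ are right-invariant. Inversion converts the convention $L\backslash G_0$ of \cite{DDK} into this one.

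Let $G_1\subset G_0$ be the connected Lie subgroup whose Lie algebra is the smallest $\DC$-invariant subalgebra containing the $B_j$. The group $G=G_1\rtimes\R$ acts on $G_0/L$ by $(y,t)\cdot xL=y\psi_t(x)L$. Under the LARC the LCS is a $G$-system, and
$$S\subset G_1\times(0,\infty).$$
The subgroup $G_1$ is already transitive, because $\R$ fixes the point $L$.

In the other direction, a $G$-system on $G/H$ with $X_0\in\fh$ is an LCS, with $\psi_t$ the conjugation by $\exp tX_0$.

\subsection{Semisimple Lie groups}

Let $G$ be connected and semisimple. We refer to \cite{Knapp} for the facts below. An element $X\in\fg$ is \emph{hyperbolic} (resp. \emph{elliptic}) if $\ad X$ is semisimple with real (resp. imaginary) eigenvalues.

Fix an Iwasawa decomposition $G=KAN$, with restricted root spaces $\fg_\beta$ and Weyl group $W$. The centralizer $M_\fa$ of $\fa$ in $K$ contains the center of $G$. The \emph{minimal parabolic subgroups} are the conjugates of $P=M_\fa AN$. Two of them, $Q^+$ and $Q^-$, are \emph{opposite} if $\fq^++\fq^-=\fg$. In that case:
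\begin{itemize}
\item[(P1)] With $Z=Q^+\cap Q^-$, one has $Q^\pm=N^\pm\rtimes Z$, where the unipotent radicals $N^\pm$ are connected. In particular $\pi_0(Z)\to\pi_0(Q^\pm)$ are isomorphisms.
\item[(P2)] The group $tQ^+t^{-1}$ is opposite to $Q^-$ if and only if $t\in Q^-Q^+=Q^-(Q^+)^\circ$. This set is open and dense in $G$.
\end{itemize}
An opposite pair $(Q^+,Q^-)$ is \emph{adapted} to a hyperbolic element $X$ if $X\in\fq^+\cap\fq^-$ and $\ad X$ has no negative eigenvalue on $\fq^+$. Then $Z$ centralizes $X$, and $(Q^-,Q^+)$ is adapted to $-X$. Each Weyl chamber determines a pair adapted to all the elements of its closure. So every hyperbolic element has an adapted pair.

\begin{definition}
For a connected Lie group $G$ with radical $R$, we put $\kappa(G)=|\pi_0(P)|$, where $P$ is a minimal parabolic subgroup of $G/R$. In particular $\kappa(G)=1$ if $G$ is solvable.
\end{definition}

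Return to a semisimple $G$. For $g\in G$, the hyperbolic factor in the Jordan decomposition of $\Ad g$ is $\rme^{\ad X(g)}$, for a unique hyperbolic element $X(g)$.

\begin{proposition}\label{jordan}
Every element of $G$ has a positive power of the form
$$g=\zeta\exp(Y)\exp(X)\exp(E),$$
where:
\begin{enumerate}
\item $\zeta$ is central and $X=X(g)$;
\item $Y$ lies in an abelian subalgebra $\ft$ such that $\rme^{\ad\ft}$ is a compact torus and $[\ft,X]=0$;
\item there are $J,F\in\fg$ with $[J,E]=2E$, $[J,F]=-2F$, $[E,F]=J$, and $E,J,F$ commute with $\ft$ and $X$. We allow $E=J=F=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
The algebraic group $\Aut(\fg)$ has Lie algebra $\ad\fg$, and it contains the commuting elliptic, hyperbolic and unipotent factors of its elements. Let $\ad\ft$ be the Lie algebra of the compact group topologically generated by the elliptic factor. A power of that factor lies in $\rme^{\ad\ft}$. This gives the factorization, with $E$ nilpotent. The centralizer of $\ft+\R X$ is reductive in $\fg$, so $E$ lies in its derived algebra. The Jacobson--Morozov theorem, applied there, gives $J$ and $F$.
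\end{proof}

\section{The number of control sets on $G/H$}\label{count}

Throughout this section $G$ is a connected Lie group, $M=G/H$ has dimension $n$, and $S\subset G$ is a nonempty open subsemigroup. We denote by $\nu(M)$, $\nu_k(M)$ and $\nu_{\rm inv}(M)$ the numbers of classes, of classes having index $k$, and of invariant classes. We say that $M$ satisfies $(\mathrm{B}_c)$ if
$$\nu_k(M)\leq c\binom nk\ \mbox{ for all }k,\qquad\mbox{ and }\qquad\nu_{\rm inv}(M)\leq c.$$
This implies $\nu(M)\leq c\,2^n$. Our goal is $(\mathrm{B}_\kappa)$ for $\kappa=\kappa(G)<\infty$. The analysis is divided as follows, each case being reduced to the preceding ones:
$$G\ \left\{\begin{array}{l}
\mbox{semisimple}\ \left\{\begin{array}{l}\mbox{with finite center (Section \ref{finite})}\\ \mbox{with infinite center (Section \ref{infinite})}\end{array}\right.\\[3mm]
\mbox{with a nontrivial radical (Section \ref{radical}).}
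\end{array}\right.$$
We use several times that, by Vandermonde's identity,
\begin{equation}\label{vandermonde}
\sum_{j=0}^{n-p-d}\ \sum_{l=0}^d\binom dl\binom p{k-l-j}\leq\binom nk\qquad\mbox{ if }p+d\leq n.
\end{equation}

\subsection{Reachable subgroups and quotients}

For $g\in S$ define
$$\AC(g)=\{y\in G~:~yg^m\in S\mbox{ for some }m\geq1\}.$$
If $yg^m\in S$, the same holds for all larger $m$. Hence $\AC(g^p)=\AC(g)$ for $p\geq1$. If $gx=x$, then $x\to yx$ for all $y\in\AC(g)$.

\begin{lemma}\label{solv}
Let $g\in S$ and let $B$ be a subgroup normalized by $g$.
\begin{itemize}
\item[(1)] If $B\subset\AC(g)$, then $\AC(g)B\subset\AC(g)$.
\item[(2)] If $B$ is a connected solvable Lie subgroup, and all eigenvalues of $\Ad g$ on its Lie algebra have modulus at least one, then $B\subset\AC(g)$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) This follows from $ybg^{m+l}=(yg^m)\,(g^{-m}bg^m)g^l$.

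(2) Let $\psi$ be the conjugation by $g$, and $U=B\cap Sg^{-1}$. Put $U_m=U\psi(U)\cdots\psi^{m-1}(U)$. Then $U_mg^m=(Ug)^m\subset S$. So it suffices to show that $\bigcup_mU_m=B$ for every connected solvable Lie group $B$, every identity neighborhood $U$, and every automorphism $\psi$ whose differential has index zero. Passing to the universal cover, we assume that $B$ is simply connected.

If $B$ is a vector space, we may take $U$ to be a ball centered at $0$. Then $\bigcup_mU_m$ is open, convex and symmetric. If it were proper, some linear functional $\xi\neq0$ would be bounded on it, giving $\sum_j\|\xi\circ\psi^j\|<\infty$. This is impossible, since $\psi$ has no eigenvalue of modulus less than one.

In general we argue by induction on the dimension. Let $B'=[B,B]$. The abelian case gives $B=\bigcup_mU_mB'$, and the inductive hypothesis gives $B'\subset\bigcup_lU_l$. To conclude, note that $U_mB'=U_m\psi^m(B')\subset\bigcup_lU_{m+l}$.
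\end{proof}

Now let $V$ be a closed normal subgroup of $G$. Put $M'=G/\cl(VH)$ and $n'=\dim M'$, and let $\pi:M\to M'$ be the projection. The space $M'$ is homogeneous under $G/V$, where the image of $S$ is an open semigroup. The orbits of $V$ are dense in the fibers of $\pi$, and $Sx$ is open. Therefore
\begin{equation}\label{lift}
\pi(x)\to\pi(y)\quad\iff\quad Sx\cap Vy\neq\emptyset.
\end{equation}
The map $\pi$ sends each class into a class. It sends an invariant class $Sx$ onto $S\pi(x)$, which is then an invariant class.

\subsection{The semisimple case}

In this subsection $G$ is semisimple and $\kappa=\kappa(G)$ is finite.

\subsubsection{The subcase of finite center}\label{finite}

Assume that $G$ has finite center. A \emph{marked point} is a tuple $(x,g,Q^+,Q^-)$ such that $g\in S$, $gx=x$, and $(Q^+,Q^-)$ is adapted to $X(g)$. If $y\in G$ is close to $e$, then
$$(yx,\ ygy^{-1},\ yQ^+y^{-1},\ yQ^-y^{-1})$$
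is again a marked point, and $yx$ lies in the class of $x$. By (P2), we can thus put finitely many marked points in general position without changing their classes.

For $z=e$, the next lemma is a semigroup analogue of the inclusions in \cite[Theorem 3.9]{DS26}. We need it on every component of $Z$, although the elements of $Z$ need not commute with $g$.

\begin{lemma}\label{parabolic}
Let $(x,g,Q^+,Q^-)$ be a marked point and $Z=Q^+\cap Q^-$. Then $\exp(pX(g))\in S$ for some $p\geq1$, and
$$q^-zx\to zx\to q^+zx\qquad\mbox{ for all }z\in Z\mbox{ and }q^\pm\in(Q^\pm)^\circ.$$
\end{lemma}

\begin{proof}
We are free to replace $g$ by a positive power. As the center is finite, we may assume that $g=\exp(Y)\exp(X)\exp(E)$ as in Proposition \ref{jordan}.

For small $\varepsilon>0$, the element $\exp(X)\exp(Y+E-\varepsilon F)$ belongs to $S$. The vector $Y+E-\varepsilon F$ is elliptic. Since the center is finite, the closure of its one-parameter group is a compact torus, and this torus commutes with $\exp X$. Elements of finite order are dense in it. Hence $\exp(pX)\in S$ for some $p\geq 1$. After taking another power of $g$, we assume that $a=\exp X\in S$.

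Let $C$ be the identity component of the centralizer of $X$. Choose a symmetric identity neighborhood $U\subset C$ with $Ua\subset S$. Then $U^ma^m\subset S$ for all $m\geq1$. Since $z$ centralizes $X$, we have $zgz^{-1}=wa$ with $w\in C$, and
$$w^m=z\,\exp(mY)\,\exp(t_mJ)\exp(E)\exp(-t_mJ)\,z^{-1},\qquad t_m=\tfrac12\log m.$$
The factor $\exp(mY)$ stays in a compact subset of $C$. So $w^m$ is a product of $O(1+\log m)$ elements of $U$. Consequently, for each $y\in C$ and all large $m$,
$$y\,(zgz^{-1})^m=yw^ma^m\in U^ma^m\subset S.$$
In particular, some positive power $g'$ of $zgz^{-1}$ lies in $S$, and $C\subset\AC(g')$.

Let $N_X$ be the connected nilpotent subgroup whose Lie algebra is the sum of the positive eigenspaces of $\ad X$. Both $N_X$ and $C$ are normalized by $g'$, and $\Ad g'$ expands the Lie algebra of $N_X$. Lemma \ref{solv} gives
$$(Q^+)^\circ\subset N_XC\subset\AC(g').$$
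Since $g'$ fixes $zx$, we get $zx\to q^+zx$. The other relation is the same statement for $S^{-1}$ and the marked point $(x,g^{-1},Q^-,Q^+)$.
\end{proof}

\begin{lemma}\label{link}
Let $(x_i,g_i,Q_i^+,Q_i^-)$, $1\leq i\leq r$, be marked points. Suppose that for all $i,j$ there is $t\in G$ such that $tx_j=x_i$ and $tQ_j^+t^{-1}$ is opposite to $Q_i^-$. Then $x_1,\dots,x_r$ lie in at most $\kappa$ classes.
\end{lemma}

\begin{proof}
The hypothesis is preserved when each marked point is moved by its own element of $G$. So we may assume in addition that $Q_j^+$ is opposite to $Q_i^-$ for all $i,j$. Put $Z_i=Q_i^+\cap Q_i^-$. By Lemma \ref{parabolic}, each point $zx_i$ with $z\in Z_i$ lies in a class, and this class depends only on the component $[z]\in\pi_0(Z_i)$.

Fix $i,j$ and let $t$ be as in the hypothesis. By (P2) we can write $t=(q^-)^{-1}q^+$ with $q^-\in Q_i^-$ and $q^+\in Q_j^+$. Then $q^+x_j=q^-x_i$. Let $w$ run over representatives of the $\kappa$ components of $Q_i^-\cap Q_j^+$. By (P1),
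$$wq^+=p^+z\qquad\mbox{ and }\qquad wq^-=p^-z',$$
with $p^+\in(Q_j^+)^\circ$, $z\in Z_j$, $p^-\in(Q_i^-)^\circ$ and $z'\in Z_i$. Moreover, $[z]$ runs exactly once over $\pi_0(Z_j)$, and $[z']$ runs exactly once over $\pi_0(Z_i)$. Lemma \ref{parabolic} gives
$$zx_j\to p^+zx_j=p^-z'x_i\to z'x_i.$$
We have thus found a bijection $\sigma_{ij}:\pi_0(Z_j)\to\pi_0(Z_i)$ such that $zx_j\to z'x_i$ whenever $\sigma_{ij}[z]=[z']$.

The permutation $\sigma_{ji}\sigma_{ij}$ has finite order. Applying $\sigma_{ji}$ and $\sigma_{ij}$ alternately, we return from $[z']$ to $[z]$, and so $z'x_i\to zx_j$ as well. Taking $i=1$ and $z=e$, we see that each $x_j$ lies in one of the at most $\kappa$ classes that meet $Z_1x_1$.
\end{proof}

\begin{proposition}\label{semisimple}
If $G$ is semisimple with finite center, then $M$ satisfies $(\mathrm{B}_\kappa)$ and $\nu(M)\leq\kappa|W|$.
\end{proposition}

\begin{proof}
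Let $\widehat H$ be the real Zariski closure of $\Ad(H)$ in $\Aut(\fg)$. Its Lie algebra is $\ad\widehat\fh$ for a subalgebra $\widehat\fh\supset\fh$. Since $\widehat H$ is algebraic, $X(h)\in\widehat\fh$ for every $h\in H$.

Let $\fb$ be maximal among the abelian subalgebras of $\widehat\fh$ that consist of hyperbolic elements. The maximal $\R$-split tori of a real algebraic group are conjugate under its real points \cite[\S8]{BT}. So every hyperbolic element of $\widehat\fh$ is $\widehat H$-conjugate to an element of $\fb$. We choose the Iwasawa decomposition so that $\fb\subset\fa$. By maximality, $\fb=\fa\cap\widehat\fh$.

\medskip
\noindent Step 1. \emph{Labels.}

Let $\Phi_H$ be the set of roots $\beta$ with $\fg_\beta+\fg_{-\beta}\subset\widehat\fh$. For $\beta\in\Phi_H$, the reflection $s_\beta$ of $\fa$ is the restriction of $\rme^{\ad T}$ for some $T\in\fg_\beta+\fg_{-\beta}$. This automorphism lies in $\widehat H$, so $s_\beta$ preserves $\fb$. Consider an orbit in $\fb$ of the finite group generated by these reflections. A point $X$ of the orbit that maximizes the inner product with a fixed vector of the open positive chamber satisfies
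\begin{equation}\label{dominant}
\beta(X)\geq0\qquad\mbox{ for every positive root }\beta\in\Phi_H.
\end{equation}

Now let $g\in S$ fix $x=yH$, so that $g=yhy^{-1}$ with $h\in H$. By the above, we can choose $c\in\widehat H$ and $X\in\fb$ satisfying (\ref{dominant}) with $X(h)=cX$. We call $X$ the \emph{label} of the pair $(x,g)$.

\medskip
\noindent Step 2. \emph{If the labels of $(x_1,g_1),\dots,(x_r,g_r)$ lie in one closed Weyl chamber of $\fa$, then the $x_i$ lie in at most $\kappa$ classes.}

Let $y_i$, $c_i$ and $X_i$ be the data of Step 1. Let $\fp^\pm$ be the opposite minimal parabolic subalgebras determined by the chamber. The minimal parabolic subgroups $Q_i^\pm$ with Lie algebras $\Ad(y_i)c_i\fp^\pm$ are adapted to $X(g_i)=\Ad(y_i)c_iX_i$.

For fixed $i,j$, the condition
$$c_i\fp^-+c\,c_j\fp^+=\fg$$
on $c\in\widehat H$ is Zariski open, and it holds for $c=c_ic_j^{-1}$. By Zariski density it holds for some $c=\Ad h$ with $h\in H$. Then $t=y_ihy_j^{-1}$ satisfies the hypothesis of Lemma \ref{link}, which proves the claim.

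There are $|W|$ chambers, so $\nu(M)\leq\kappa|W|$.

\medskip
\noindent Step 3. \emph{The bound on $\nu_k(M)$.}

Let $\mu_1,\dots,\mu_p$ be the weights of $\fb$ on $\fg/\widehat\fh$, listed with multiplicity. For a label $X$ put
$$I(X)=\{i~:~\mu_i(X)<0\}.$$
Let $X_1,\dots,X_r$ be labels with the same set $I$. We claim that no root $\beta$ is positive on one of them and negative on another. For $\beta\in\Phi_H$ this follows from (\ref{dominant}). If $\beta\notin\Phi_H$, then one of $\fg_{\pm\beta}$ is not contained in $\widehat\fh$. So one of $\pm\beta$ restricts on $\fb$ to some $\mu_i$, and the claim follows again.

Consequently, a closed chamber that contains $X_1+\dots+X_r$ contains each $X_i$. By Step 2, each set $I$ accounts for at most $\kappa$ classes.

Let $(x,g)$ have label $X$. The differential $(dg)_x$ is conjugate to the map induced by $\Ad h$ on $\fg/\fh$. On the quotient $\fg/\widehat\fh$, the moduli of its eigenvalues are $\rme^{\mu_i(X)}$. The invariant subspace $\widehat\fh/\fh$ has dimension $n-p$. Thus, if $(dg)_x$ has index $k$, then $|I(X)|=k-j$ with $0\leq j\leq n-p$. By (\ref{vandermonde}) with $d=0$, there are at most $\binom nk$ such sets. Hence $\nu_k(M)\leq\kappa\binom nk$.

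\medskip
\noindent Step 4. \emph{The bound on $\nu_{\rm inv}(M)$.}

Suppose that $D_1,\dots,D_{\kappa+1}$ are distinct invariant classes. Choose marked points $(x_i,g_i,Q_i^+,Q_i^-)$ with $x_i\in D_i$. By Lemma \ref{parabolic}, $S$ contains the exponential of a hyperbolic element. Being open, it contains the exponential $b$ of a regular one. Let $Q$ be the minimal parabolic subgroup whose unipotent radical $N_Q$ is contracted by conjugation by $b$.

Moving the marked points, we assume that every $Q_i^+$ is opposite to $Q$. By Lemma \ref{parabolic} and invariance, $(Q_i^+)^\circ x_i\subset D_i$. Write $x_i=y_iH$, and pick $y$ in the intersection of the open dense sets $Q(Q_i^+)^\circ y_i$. Then the $Q$-orbit of $yH$ meets each set $(Q_i^+)^\circ x_i$.

This orbit is a union of at most $\kappa$ orbits of $Q^\circ$. So one orbit of $Q^\circ$ meets two of these sets, say those with $i=1,2$. By (P1), $Q^\circ=N_Q\,(Q\cap Q_1^+)^\circ$. Hence there are $x\in(Q_1^+)^\circ x_1\subset D_1$ and $u\in N_Q$ with $ux\in D_2$. For large $m$,
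$$b^mu=(b^mub^{-m}\,b)\,b^{m-1}\in S.$$
Therefore $b^mux$ belongs to both $SD_1$ and $SD_2$, a contradiction.
\end{proof}

\begin{remark}
If $\Ad(H)$ is Zariski dense in $\Ad(G)$, then $p=0$ in Step 3, and so $\nu(M)\leq\kappa$. For instance, a quotient of $\mathrm{SL}(d,\mathbb{C})$ by a discrete subgroup that is Zariski dense over $\R$ has at most one class, whether or not its volume is finite.
\end{remark}

\subsubsection{The subcase of infinite center}\label{infinite}

When the center is infinite, elliptic one-parameter groups may be unbounded, and the proof of Lemma \ref{parabolic} breaks down. Instead we factor out a part of the center. Let $\Gamma$ be the intersection of the center of $G$ with $P^\circ$. It lies in $M_\fa^\circ$, and hence in every conjugate of $M_\fa^\circ$.

\begin{lemma}\label{center}
For every $g\in S$ it holds that $\Gamma\subset\AC(g)$.
\end{lemma}

\begin{proof}
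We may assume that $g=\zeta\exp(Y)\exp(X)\exp(E)$ as in Proposition \ref{jordan}. Let $B$ be the connected solvable subgroup with Lie algebra $\ft+\R J+\R E$. On this algebra $\Ad g$ acts as the unipotent map $\rme^{\ad E}$. By Lemma \ref{solv}, $B\subset\AC(g)$.

Take a small $\varepsilon>0$, and $Y'\in\ft$ close to $Y$ such that $\rme^{\ad Y'}$ has finite order $p$. Then
$$g'=\zeta\exp(Y')\exp(X)\exp(E+\varepsilon J)\in S\cap Bg.$$
The vector $E+\varepsilon J$ is conjugate to $\varepsilon J$ and commutes with $X$. So $b=(g')^p\in S$ satisfies $\Ad b=\rme^{\ad X'}$ with $X'$ hyperbolic. It follows that $b$ centralizes a conjugate of $M_\fa^\circ$. Let $U$ be an identity neighborhood in that conjugate with $Ub\subset S$. Each $\gamma\in\Gamma$ lies in some $U^m$, and then $\gamma b^m\in(Ub)^m\subset S$.

On the other hand, $b^{-m}\in Bg^{-pm}$ and $B\subset\AC(g)$. Hence $b^{-m}g^l\in S$ for large $l$. Multiplying, we obtain $\gamma g^l\in S$.
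\end{proof}

\begin{proposition}\label{semisimple2}
If $G$ is semisimple and $\kappa<\infty$, then $M$ satisfies $(\mathrm{B}_\kappa)$ and $\nu(M)\leq\kappa|W|$.
\end{proposition}

\begin{proof}
The center of $G/\Gamma$ embeds in $\pi_0(P)$, so it is finite. Also $\kappa(G/\Gamma)=\kappa$. Thus Proposition \ref{semisimple} applies to $M'=G/\cl(\Gamma H)$.

If $g\in S$ fixes $y$, it fixes every point $\gamma y$ with $\gamma\in\Gamma$, and Lemma \ref{center} gives $\gamma y\to y$. By (\ref{lift}), $\pi(x)\to\pi(y)$ then implies $x\to y$. So distinct classes of $M$ project into distinct classes of $M'$. This proves the bounds on $\nu$ and $\nu_{\rm inv}$.

A class having index $k$ projects into one having index $k-j$, for some $0\leq j\leq n-n'$. The bound on $\nu_k$ now follows from (\ref{vandermonde}) with $p=n'$ and $d=0$.
\end{proof}

\subsection{The case of a nontrivial radical}\label{radical}

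Let $G$ be arbitrary, and let $V$ be a closed connected abelian normal subgroup. For $x\in M$, let $\fv_x$ be the Lie algebra of the stabilizer of $x$ in $V$. The space $E_x=\fv/\fv_x$ is the tangent space of the orbit $Vx$. It depends only on that orbit, and its dimension $d$ is independent of $x$. If $sx\in Vy$, then $\Ad s$ induces an isomorphism $s_*:E_x\to E_y$.

For $g\in S$, split $\fv=\fv_g^-\oplus\fv_g^+$ according to the eigenvalues of $\Ad g$ of modulus $<1$ and $\geq1$. If $gx=x$, this induces a splitting $E_x=E_g^-\oplus E_g^+$. Lemma \ref{solv}, applied to $S$ and to $S^{-1}$, gives
\begin{equation}\label{stable}
\exp(v^-)x\to x\to\exp(v^+)x\qquad\mbox{ for all }v^\pm\in\fv_g^\pm.
\end{equation}

\begin{lemma}\label{transversal}
Let $g,g'\in S$ fix $x,x'$, respectively. If some $s\in S$ satisfies $sx\in Vx'$ and $s_*E_g^++E_{g'}^-=E_{x'}$, then $x\to x'$.
\end{lemma}

\begin{proof}
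Write $sx=\exp(v)x'$ with $v\in\fv$. Choose $v^+\in\fv_g^+$ and $v^-\in\fv_{g'}^-$ with $\Ad(s)v^++v\equiv v^-$ modulo $\fv_{x'}$. Then $s\exp(v^+)x=\exp(v^-)x'$, and (\ref{stable}) concludes.
\end{proof}

\begin{proposition}\label{extension}
If $M'=G/\cl(VH)$ satisfies $(\mathrm{B}_c)$, then so does $M$.
\end{proposition}

\begin{proof}
Step 1. \emph{Counting over one class of $M'$.}

Fix $l$. Let $x_1,\dots,x_r$ lie in distinct classes of $M$ that project into one class of $M'$. Assume that $x_i$ is fixed by some $g_i\in S$ with $\dim E_{g_i}^-=l$. We show that $r\leq\binom dl$.

Number the points so that $x_j\to x_i$ implies $j\leq i$. By (\ref{lift}) there are $p_i,q_i\in S$ with $p_ix_i\in Vx_1$ and $q_ix_1\in Vx_i$. Let $\alpha_i\in\Lambda^{d-l}E_{x_i}$ and $\beta_i\in\Lambda^lE_{x_i}$ be the exterior products of bases of $E_{g_i}^+$ and $E_{g_i}^-$. Then $\alpha_i\wedge\beta_i\neq0$.

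The map $(q_ip_i)_*$ acts invertibly on $\Lambda^{d-l}E_{x_i}$. By the Cayley--Hamilton theorem, the identity is a linear combination of its positive powers. So $(q_ip_i)_*^m\alpha_i\wedge\beta_i\neq0$ for some $m\geq1$. Replacing $p_i$ by $p_i(q_ip_i)^{m-1}$, we assume that $m=1$.

Consider the numbers
$$a_{ij}=(p_j)_*\alpha_j\wedge(q_i)_*^{-1}\beta_i\ \in\ \Lambda^dE_{x_1}\simeq\R.$$
We have just arranged that $a_{ii}\neq0$. If $a_{ij}\neq0$, then Lemma \ref{transversal} with $s=q_ip_j$ gives $x_j\to x_i$, so $j\leq i$. The matrix $(a_{ij})$ is therefore triangular and invertible. Hence the vectors $(p_j)_*\alpha_j$ are linearly independent in $\Lambda^{d-l}E_{x_1}$, and $r\leq\binom dl$.

\medskip
\noindent Step 2. \emph{The bound on $\nu_k(M)$.}

If $gx=x$, then $(dg)_x$ preserves the subspaces $E_x\subset\ker(d\pi)_x\subset T_xM$. So its index is $l+j+k'$, where $l=\dim E_g^-$, $0\leq j\leq n-n'-d$, and $k'$ is the index of $(dg)_{\pi(x)}$. By Step 1 and (\ref{vandermonde}),
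$$\nu_k(M)\leq\sum_{j=0}^{n-n'-d}\ \sum_{l=0}^d\binom dl\,\nu_{k-l-j}(M')\leq c\binom nk.$$

\noindent Step 3. \emph{The bound on $\nu_{\rm inv}(M)$.}

Let $D_1$ and $D_2$ be invariant classes with the same projection. Take $x\in D_1$ fixed by $g\in S$. By (\ref{lift}), $D_2$ contains a point $y=\exp(v^++v^-)x$ with $v^\pm\in\fv_g^\pm$. Since $\Ad(g)^mv^-$ tends to zero, the element $\exp(-\Ad(g)^mv^-)\,g^m$ lies in $S$ for large $m$. It sends $y$ to $\exp(\Ad(g)^mv^+)x$, which belongs to $D_1$ by (\ref{stable}). Hence $D_1=D_2$, and so $\nu_{\rm inv}(M)\leq\nu_{\rm inv}(M')$.
\end{proof}

Putting the cases together, we obtain the main result.

\begin{theorem}\label{main}
Let $G$ be a connected Lie group with $\kappa=\kappa(G)<\infty$, and let $H$ be any closed subgroup. Then $M=G/H$ satisfies $(\mathrm{B}_\kappa)$ for every nonempty open subsemigroup of $G$. In particular, with $n=\dim M$, every $G$-system on $M$ has:
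\begin{itemize}
\item[(1)] at most $\kappa\,2^n$ control sets with nonempty interior;
\item[(2)] at most $\kappa\binom nk$ control sets whose interior contains a hyperbolic periodic point of index $k$;
\item[(3)] at most $\kappa$ invariant control sets;
\item[(4)] at most $\kappa|W|$ control sets with nonempty interior, if $G$ is semisimple.
\end{itemize}
\end{theorem}

\begin{proof}
We use induction on the dimension of the radical $R$. If $R$ is trivial, apply Proposition \ref{semisimple2}. Otherwise, let $V$ be the closure of the last nontrivial term of the derived series of $R$. It is a closed connected abelian normal subgroup of positive dimension. The group $G/V$ has radical $R/V$, and $\kappa(G/V)=\kappa$. By induction $G/\cl(VH)$ satisfies $(\mathrm{B}_\kappa)$, and by Proposition \ref{extension} so does $M$. Items (1)--(4) now follow from Propositions \ref{classes} and \ref{semisimple2}.
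\end{proof}

\subsection{Matrix groups and nilpotent groups}

\begin{corollary}\label{matrix}
If $G$ has a faithful finite-dimensional representation, then a $G$-system on an $n$-dimensional manifold has at most $4^n$ control sets with nonempty interior, and at most $2^n$ invariant ones.
\end{corollary}

\begin{proof}
Let $M'=G/\cl(RH)$, and let $G'$ be the quotient of $G$ by the kernel of its action on $M'$. The group $G'$ is semisimple. Let $r$ be its real rank. By Levi's theorem, $G'$ is covered by a connected semisimple subgroup of $G$, which is a linear group. In a linear semisimple group, $M_\fa$ is generated by $M_\fa^\circ$ and by elements of order two of the torus $\exp(i\fa)$ \cite[Theorem 7.53]{Knapp}. Hence $\kappa(G')\leq2^r$, and $M'$ satisfies $(\mathrm{B}_{2^r})$. Repeated use of Proposition \ref{extension} shows that $M$ does too.

It remains to prove that $r\leq\dim M'$. Let $\fa\subset\fg'$ be the split part of an Iwasawa decomposition, and let $\fg'_x$ denote the isotropy algebra of $x\in M'$. Suppose that $r>\dim M'$. Near a point $x$ where the evaluation $\fa\to T_xM'$ has maximal rank, there is a smooth map $y\mapsto Y(y)\in\fa\cap\fg'_y$ with $Y_0=Y(x)\neq0$. For a root vector $E\in\fg'_\beta$ and small $t$,
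$$\rme^{-t\ad E}\,Y(\exp(tE)x)\in\fg'_x.$$
Differentiating at $t=0$ gives $\beta(Y_0)E+Y_1\in\fg'_x$ with $Y_1\in\fa$. Taking the bracket with $Y_0$ gives $\beta(Y_0)^2E\in\fg'_x$. So $\fg'_x$ contains the eigenspaces of $\ad Y_0$ for all nonzero eigenvalues. These generate a nonzero ideal of $\fg'$, which then acts trivially on $M'$. This contradicts the definition of $G'$.
\end{proof}

By Section \ref{lcs}, Theorem \ref{main} applies with $\kappa=1$ to every LCS with the LARC on a homogeneous space of a connected solvable group. For nilpotent groups the factor $2^n$ disappears as well.

\begin{corollary}\label{nilpotent}
An LCS satisfying the LARC on a homogeneous space of a connected nilpotent Lie group has at most one control set with nonempty interior.
\end{corollary}

\begin{proof}
We have $G=G_1\rtimes\R$ and $S\subset G_1\times(0,\infty)$, where $G_1$ is nilpotent and transitive on $M$. We prove that $\nu(M)\leq1$ in this situation, by induction on $\dim G_1$. If $G_1$ is trivial, $M$ is a point.

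Otherwise, let $V$ be the identity component of the center of $G_1$. An element $(y,t)\in G$ acts on $\fv$ by $\rme^{t\DC}$. Hence the splitting $\fv=\fv_g^-\oplus\fv_g^+$ is the same for all $g\in S$, and it is $\Ad(G)$-invariant. The transversality condition of Lemma \ref{transversal} is then automatic. By (\ref{lift}), distinct classes of $M$ project into distinct classes of $M'$. The inductive hypothesis applies to the action of $(G_1/V)\rtimes\R$ on $M'$.
\end{proof}

The systems in \cite{DDK} show that both numbers, zero and one, occur. They also show that no bound holds for control sets with empty interior.

\subsection{Sharpness}

\begin{theorem}\label{sharp}
It holds:
\begin{itemize}
\item[(1)] For all integers $n,\kappa\geq1$ there is a $G$-system in dimension $n$, with $\kappa(G)=\kappa$, that attains the bounds (1), (2) and (3) of Theorem \ref{main}, for all $k$ at once. The bounds of Corollary \ref{matrix} are attained for every $n$.
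\item[(2)] Let $G$ be any connected Lie group, and $W$ the Weyl group of $G/R$. Some homogeneous space of $G$ carries a $G$-system with at least $\kappa(G)|W|$ control sets with nonempty interior.
\end{itemize}
All these systems can be taken to be LCSs. In particular, $\kappa(G)<\infty$ if and only if every $G$-system has finitely many control sets with nonempty interior.
\end{theorem}

\begin{proof}
(1) On $M=(\R/2\pi\kappa\Z)\times\R^{n-1}$ consider
$$\left\{\begin{array}{ll}
\dot\theta=-\sin\theta+\omega_1,&\quad|\omega_1|\leq\frac12,\\[1mm]
\dot s_i=-s_i+\omega_i(s_i+1),&\quad|\omega_i|\leq3,\quad i=2,\dots,n.
\end{array}\right.$$
The Lie algebra of this system is spanned by $\partial_\theta$, $\sin\theta\,\partial_\theta$, $\cos\theta\,\partial_\theta$, $\partial_{s_i}$ and $s_i\partial_{s_i}$. Its group is the product of the $\kappa$-fold cover of $\mathrm{PSL}(2,\R)$ with $n-1$ copies of the connected affine group of the line. So $\kappa(G)=\kappa$. The drift vanishes at the origin, so the system is an LCS.

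The $\kappa\,2^n$ points with $\theta\in\pi\Z$ and $s_i\in\{0,-2\}$ are equilibria for the controls $\omega_1=0$, $\omega_i=-s_i$. These controls lie in $\inner\Omega$, and the control vector fields span the tangent space at these points. Hence each of them is interior to a control set. The Jacobian matrix is diagonal, with entries $-\cos\theta=\pm1$ and $\omega_i-1=\pm1$. So the equilibria are hyperbolic, and $\kappa\binom nk$ of them have index $k$.

Along any solution, the functions $\cos\theta$ and $s_i+1$ have positive derivative wherever they vanish. A closed trajectory therefore stays in one component of the set where none of them vanishes. Each component contains exactly one of the equilibria. So the $\kappa\,2^n$ control sets are distinct.

The $\kappa$ components on which all these functions are positive are positively invariant. In each of them, every solution with $\omega=0$ converges to the equilibrium. The corresponding classes, and hence the control sets, are invariant.

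For Corollary \ref{matrix}, take $n$ independently controlled copies of the first equation on $\R/4\pi\Z$. The group is $\mathrm{SL}(2,\R)^n$. The same argument gives $4^n$ control sets with nonempty interior, of which $2^n$ are invariant.

\medskip
(2) Let $P$ be a minimal parabolic subgroup of $G/R$. The space $M=(G/R)/P^\circ$ is a covering of the compact flag manifold $\mathbb{F}=(G/R)/P$ with $\kappa(G)$ sheets. Let $X_0\in\fg$ project to a regular element of $\fa$. Let $X_1,\dots,X_m$ be a basis of $\fg$, and let $\Omega$ be the ball of radius $\rho$. The resulting $G$-system on $M$ is an LCS.

On $\mathbb{F}$ the drift is a gradient vector field with exactly $|W|$ zeros \cite[\S3]{DKV}. So it has $\kappa(G)|W|$ zeros on $M$. Each is interior to a control set, since the control vector fields span the tangent space.

Fix disjoint, evenly covered closed balls around the zeros in $\mathbb{F}$. For small $\rho$, no closed trajectory of the system on $\mathbb{F}$ meets the boundary of one of these balls. Otherwise, letting $\rho$ tend to $0$, a limit of such meeting points would be chain recurrent for the drift without being a zero. This is impossible for a gradient flow with finitely many zeros on a compact manifold.

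Thus, for small $\rho$, a closed trajectory in $M$ through a zero stays in one sheet over one ball, and it passes through no other zero. The $\kappa(G)|W|$ zeros therefore lie in distinct control sets.

The last assertion follows from (2) and Theorem \ref{main}.
\end{proof}

\end{document}
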